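# A Square-Root Law for Conformalized Normal Mean Inference When the Null Probability Depends on the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COIN method of Seo and Lim (2026) tests many normal means with unknown variances by letting each observation compete with a simulated calibration variable. Its false discovery rate (FDR) guarantee allows arbitrary non-null effects, but requires that the probability of being null not depend on the variance. We determine what remains without this condition. When the variance distribution is known, the FDR at nominal level $\alpha$ is at most $\sqrt{2\alpha(1+\alpha)}-\alpha$ for every joint prior, score and number of hypotheses. The bound is sharp. No other ordering of the competitions has a smaller worst case, and ordering by score differences has worst case one. For variances in $[L,U]$, the worst case has order $\alpha^{U/(2U-L)}$ times an explicit logarithmic factor. The same law appears inside the original model: for $\alpha\le0.078$, the worst directional FDR of a two-sided score is exactly half the bound. We give a truncation that restores the nominal level, and extend the main bound asymptotically to the data-splitting versions of COIN.

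## 1 Introduction

### 1.1 Normal Mean Inference Problem

For $i=1,\dots,m$ we observe

$$(X_i,S_i^2)\mid\mu_i,\sigma_i^2\ \overset{\text{ind.}}{\sim}\ N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu \tag{1}$$

and test the hypotheses $\mu_i=0$. When $\nu$ is small, $S_i^2$ says little about $\sigma_i^2$. Empirical Bayes methods compensate by learning the distribution $G$ of the variances from all units.

### 1.2 The COIN Method

#### 1.2.1 General Procedure

Seo and Lim (2026) estimate $G$ from sample variances. For each unit they draw a variance from its posterior given $S_i^2$, and then a centered normal calibration variable $\tilde X_i$ with that variance. A conformity score decides whether $X_i$ wins or loses against $\tilde X_i$. Units are ordered by the better of their two scores, and the number of losses estimates the number of false wins. The score may come from a wrong working prior.

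#### 1.2.2 The Remaining Assumption

Calibration uses the variance distribution of *all* units, whereas exchangeability of $X_i$ and $\tilde X_i$ requires that of the *null* units. The two agree in the model of Seo and Lim because its null proportion is constant. They differ if, for example, tightly regulated genes respond to treatment more often than noisy ones. More training data will not remove this discrepancy, and stratification is unavailable because $\sigma_i^2$ is latent.

We ask what COIN guarantees when the joint prior of $(\mu_i,\sigma_i^2)$ is arbitrary.

#### 1.2.3 An Illustrative Example

Consider the units with very small $S_i^2$. Suppose a fraction $q$ are high-variance nulls whose sample variance is small by chance, and the rest are strong signals with tiny variance.

The signals always win. A null loses only if its calibration variable also receives the high variance, and then only half the time. Losses therefore have frequency $q^2/2$, while false wins have frequency $q-q^2/2$. For $q=0.42$, the estimated false discovery proportion is $0.097$ and the actual one is $0.364$. We show that this configuration is the worst possible, even in finite samples.

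### 1.3 Our Contributions

(I) We find the exact worst-case FDR of COIN as a function of how much the null probability may vary (Theorems 1 and 2). It ranges from $\alpha$ to $\sqrt{2\alpha(1+\alpha)}-\alpha$. Over unrestricted priors, COIN's ordering is minimax (Theorem 3).

(II) For bounded variances, as assumed by Seo and Lim, we find the exact order of the worst case (Theorem 4). Their likelihood-ratio score attains it.

(III) We show that COIN does not control sign errors even when the null probability is constant, and we find the exact worst case at small levels (Theorem 5).

(IV) We give two ways to recover level $\alpha$ (Theorem 6), and treat estimated $G$ and data splitting (Theorem 7).

### 1.4 Related Works

COIN's threshold is the knockoff+ filter of Barber and Candès (2015), in the form used by Zhao and Sun (2025). The closest robustness result is that of Barber, Candès and Samworth (2020), who bound FDR inflation by the odds that a null variable wins. If our null probabilities vary by at most a factor $1/\gamma$, their argument gives $\alpha/\gamma$. Zhang (2026) develops corrections based on sign odds under dependence. For unrestricted priors these odds are unbounded. We use the leave-one-out argument of Barber, Candès and Samworth, but replace the odds bound with an inequality that also involves the non-null units. The result improves on $\alpha/\gamma$ for every $\gamma<1$ and stays informative at $\gamma=0$.

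The Benjamini–Hochberg (BH) procedure behaves differently. Ignatiadis and Sen (2025) show that BH with moderated p-values retains asymptotic level $\alpha$ for fixed parameters, given enough rejections. For independent compound p-values (Armstrong, 2022), Barber and Samworth (2026) bound its FDR by $1.93\alpha$. Lee et al. (2026) study BH with compound p-values arising from competitions. Our results show that COIN has no such constant-factor guarantee.

Ignatiadis and Roquain (2026) obtain finite-sample control for arbitrary parameters by calibrating with group transformations instead of $G$. Fixed-design knockoffs control sign errors at the nominal level (Barber and Candès, 2019), in contrast with Theorem 5.

**Outline.** Section 2 fixes the setting. Section 3 treats known $G$, and Section 4 estimated $G$. Section 5 evaluates the bounds, and Section 6 discusses their limits. Proofs are in the Supplementary Material.

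## 2 Problem Settings

Let $(\mu_i,\sigma_i^2)$ be i.i.d. from a prior $\Pi$ on $\mathbb R\times(0,\infty)$, and let (1) hold with $\nu\ge1$. Write $G$ for the law of $\sigma_i^2$ and $\pi_0(\sigma^2)=\mathbb P(\mu_i=0\mid\sigma_i^2=\sigma^2)$. For $\gamma\in[0,1]$ define

$$\mathcal P_\gamma=\{\Pi:\ \gamma c\le\pi_0(\cdot)\le c\ \ G\text{-a.e., for some }c\in[0,1]\}.$$

The model of Seo and Lim corresponds to $\mathcal P_1$, and $\mathcal P_0$ contains every prior.

Let $G_s$ be the posterior of $\sigma_i^2$ given $S_i^2=s^2$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Given the data and parameters, the $\tilde X_i$ are drawn independently from $h_G(\cdot\mid S_i^2)$, where

$$h_G(x\mid s^2)=\int\phi_\sigma(x)\,dG_s(\sigma^2).$$

A *score* is a measurable function $u(x,s^2)\in[0,\infty]$ whose finite level sets in $x$ are Lebesgue-null. This is the usual no-ties condition. Small values are significant, and the value $\infty$ allows observations to be discarded. Scores fitted to independent training data are covered by conditioning.

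Put $u_i=u(X_i,S_i^2)$, $\tilde u_i=u(\tilde X_i,S_i^2)$, $z_i=u_i\wedge\tilde u_i$ and $\xi_i=\mathbb I(u_i<\tilde u_i)$. The numbers of wins and losses below $t$ are

$$R(t)=\sum_i\xi_i\,\mathbb I(z_i<t),\qquad D(t)=\sum_i(1-\xi_i)\,\mathbb I(z_i<t).$$

At level $\alpha\in(0,1)$, COIN rejects hypothesis $i$ if

$$\xi_i=1\quad\text{and}\quad z_i<\tau:=\sup\{t\in[0,\infty]:1+D(t)\le\alpha R(t)\}, \tag{2}$$

where $\sup\emptyset=0$. The counts are left-continuous, so a nonempty set in (2) contains its supremum. This rule gives the same rejections as that of Seo and Lim.

Finally, FDP denotes the fraction of rejections with $\mu_i=0$, with $0/0=0$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. A *worst case* is a supremum over $m$, scores and priors in the stated class, with $\nu$ fixed.

## 3 Worst-Case Error Rates

In this section $G$ is known, so none of the inflation is due to estimation.

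### 3.1 Finite-Sample FDR Bound

Let $\psi_\gamma(\alpha)$ be the unique root in $[\alpha,(1+\alpha)/2)$ of

$$(1-\psi)^2=(1+\alpha-2\psi)(1+\alpha-2\gamma\psi). \tag{3}$$

It is continuous in $\alpha$, and

$$\psi_1(\alpha)=\alpha,\qquad\psi_0(\alpha)=\sqrt{2\alpha(1+\alpha)}-\alpha.$$

**Theorem 1.** *For every $m$, every score and every $\Pi\in\mathcal P_\gamma$, COIN satisfies*

$$\mathrm{FDR}\le\psi_\gamma(\alpha).$$

The case $\gamma=1$ is the oracle theorem of Seo and Lim. None of the other cases can be improved.

**Theorem 2.** *Fix $\nu$, $\alpha$, $\gamma<1$ and $\eta>0$. There are a prior $\Pi\in\mathcal P_\gamma$ and a score such that*

$$\liminf_{m\to\infty}\mathrm{FDR}\ge\psi_\gamma(\alpha)-\eta.$$

*They can be chosen so that $G$ has two support points, $\mathbb P(\mu_i\ne0)\le\eta$, and the score is nonincreasing in $|x|$ and nondecreasing in $s^2$.*

The extremal score discards units with large sample variance and ranks the rest by $|X_i|$. The proof also gives a finite-valued score with the same lower bound.

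Theorem 1 depends on how COIN orders the units. Call rule (2) a *competition filter* when the $z_i$ are replaced by any nonnegative statistics that are, almost surely, finite exactly when $u_i\neq\tilde u_i$. This includes knockoff+ with any statistic $W_i$ having the sign of $\tilde u_i-u_i$, by taking $z_i=1/|W_i|$.

**Theorem 3.** *Over $\mathcal P_0$, every competition filter has worst-case FDR at least $\psi_0(\alpha)$, so COIN is minimax. The filter based on $W_i=\tilde u_i-u_i$, with $\infty-\infty=0$, has worst-case FDR one at every level $\alpha$.*

### 3.2 Bounded Variances

The examples in Theorem 2 use a large ratio between the two variances. Bounding that ratio changes the exponent. For $\kappa>1$ let

$$g_\kappa(\alpha)=\alpha^{\kappa/(2\kappa-1)}\{\log(e/\alpha)\}^{-(\kappa-1)/(4\kappa-2)}.$$

**Theorem 4.** *Consider priors with $G([L,U])=1$, where $\kappa=U/L\in(1,\infty)$.*

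*(i) For every such prior, every score and every $m$, $\mathrm{FDR}\le C_\kappa\,g_\kappa(\alpha)$.*

*(ii) For all sufficiently small $\alpha$, some such prior gives $\liminf_m\mathrm{FDR}\ge c_{\kappa,\nu}\,g_\kappa(\alpha)$, with $c_{\kappa,\nu}>0$. The score can be taken to be $p(x\mid\mu=0,s^2)/p(x\mid s^2)$, computed under the working prior that has the correct marginals of $\mu$ and $\sigma^2$ and treats them as independent.*

The exponent decreases from $1$ to $1/2$ as $\kappa$ grows, and equals $2/3$ at $\kappa=2$. For every $U>L$, the worst-case ratio $\mathrm{FDR}/\alpha$ is unbounded as $\alpha\to0$.

### 3.3 Sign Errors

Suppose each discovery is reported with the sign of $X_i$. The directional FDR, written $\mathrm{FDR}_{\rm dir}$, counts a discovery as false if $\mu_iX_i\le0$.

**Theorem 5.** *Restrict attention to scores that are even in $x$.*

*(i) For every prior and every $m$, $\mathrm{FDR}_{\rm dir}\le\psi_0(\alpha)$.*

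*(ii) Over priors with constant non-null probability $\pi\in(0,1]$, the worst-case $\mathrm{FDR}_{\rm dir}$ is at least $(1-\pi/2)\,\psi_{1-\pi}(\alpha)$.*

*(iii) If $\alpha\le(\sqrt5-2)/3\approx0.0787$, the worst-case $\mathrm{FDR}_{\rm dir}$ over $\mathcal P_1$ equals $\psi_0(\alpha)/2$.*

The model of Seo and Lim lets effect sizes depend on the variance. High-variance units may therefore have nonzero but negligible effects, and such units behave like the excess nulls of Section 1.2.3.

### 3.4 Recovering the Nominal Level

For $\lambda\in(0,1)$, the *$\lambda$-truncation* of a score replaces $u(x,s^2)$ by $\infty$ whenever

$$\mathbb P\{u(\tilde X_i,s^2)<u(x,s^2)\mid S_i^2=s^2\}>\lambda.$$

This resembles the restriction to p-values below $\lambda$ in Storey, Taylor and Siegmund (2004).

**Theorem 6.** *The following hold for every $m$.*

*(i) If $\pi_0(\sigma^2)$ is nonincreasing and the score is nonincreasing in $|x|$ on each half-line, then $\mathrm{FDR}\le\alpha$.*

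*(ii) For every prior and every $\lambda$-truncated score, $\mathrm{FDR}\le(\alpha+\lambda)/(1+\lambda)$.*

Thus, for monotone scores, no correction is needed if signals are more frequent among noisy units. For arbitrary priors, truncating and running COIN at level $\alpha-\lambda(1-\alpha)>0$ controls the FDR at $\alpha$.

## 4 Data Splitting Methods

Seo and Lim fit $G$ and the score in one of three ways:

- **External training** uses an independent dataset.
- **Sample splitting** uses half of each unit's replicates. Here $\sigma_i^2$, $\nu$ and $G$ refer to the test half.
- **Feature splitting** divides the units into a fixed number of nearly equal folds and applies (2) to each, training on the others. A rejection in fold $I$ receives the e-value $|I|/\{1+D(\tau)\}$, computed within that fold, and other units receive zero. The e-BH procedure then rejects the $k$ largest e-values, for the largest $k$ such that all of them are at least $m/(k\alpha_{e\rm BH})$. The e-values may first be divided by a common uniform variable.

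For feature splitting, $\alpha$ denotes the common fold level, and we assume $\alpha\le\alpha_{e\rm BH}$.

**Assumption 1.** As $m\to\infty$, each estimate $\hat G$ converges weakly to $G$ in probability.

This holds for the nonparametric maximum likelihood estimator if $\nu\ge2$, the training size grows, and the estimator is restricted to a compact subinterval of $(0,\infty)$ containing the support of $G$. Under these conditions, the fitted density of $S_i^2$ is Hellinger consistent (Ignatiadis and Sen, 2025, Theorem 9). Compactness and uniqueness of Laplace transforms then give weak consistency.

**Theorem 7.** *Fix $\Pi\in\mathcal P_\gamma$ and suppose Assumption 1 holds. Let $N$ be the number of rejections of any of the three methods, with scores fitted arbitrarily to the training data. For every $\eta>0$,*

$$\limsup_{m\to\infty}\mathbb E[\mathrm{FDP}\cdot\mathbb I(N\ge\eta m)]\le\psi_\gamma(\alpha).$$

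*For $\gamma=0$, the constant cannot be lowered for any of the three methods.*

**Remark 1.** The two halves in sample splitting share their parameters, so they are only conditionally independent. The proof accounts for this.

## 5 Numerical Values

Table 1 is computed from (3).

*Table 1. Worst-case FDR $\psi_\gamma(\alpha)$.*

| $\alpha$ | $\gamma=0.8$ | $\gamma=0.5$ | $\gamma=0.2$ | $\gamma=0.1$ | $\gamma=0$ |
|---|---|---|---|---|---|
| 0.01 | 0.012 | 0.020 | 0.046 | 0.075 | 0.132 |
| 0.05 | 0.062 | 0.097 | 0.184 | 0.229 | 0.274 |
| 0.10 | 0.125 | 0.189 | 0.300 | 0.337 | 0.369 |

At $\alpha=\gamma=0.1$ the odds bound $\alpha/\gamma$ is vacuous, while the true worst case is $0.337$. At $\alpha=0.05$, the worst directional FDR in the original model is $0.137$.

To guarantee FDR $0.1$ for every prior, untruncated COIN must be run at about $0.0055$. With truncation at $\lambda=0.01$, level $0.091$ suffices.

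## 6 Discussion

COIN keeps a guarantee after exchangeability fails because a unit missing from the null population remains in the competition as a non-null. It either becomes a true discovery or risks a loss. Lemmas A.1 and A.2 use neither normality nor the chi-squared law. They apply to any independent competitions in which the law of the control score dominates the sub-distribution of the null score.

Our lower bounds describe extremal cases. Theorem 2 uses sparse signals with a score that filters on $S_i^2$, whereas Theorem 4(ii) uses the standard score with mostly non-null hypotheses. Typical inflation may be much smaller. We have not determined the constant in Theorem 4 or the exact directional worst case above level $0.0787$. Theorem 7 does not cover a vanishing fraction of rejections.

---

# Supplementary Material

## A Proofs for Section 3

### A.1 Auxiliary Lemmas

Give each unit a mark $\omega_i\in\{0,1\}$, equal to one if rejecting it would be an error. Unless stated otherwise, $\omega_i=\mathbb I(\mu_i=0)$. Define $V(t)=\sum_i\omega_i\xi_i\mathbb I(z_i<t)$ and

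$$r(t)=\mathbb P(z_i<t,\xi_i=1),\quad d(t)=\mathbb P(z_i<t,\xi_i=0),\quad v(t)=\mathbb P(z_i<t,\xi_i=1,\omega_i=1).$$

Put $n(t)=r(t)-v(t)$ and $\beta=1-\gamma$. A linear inequality among $v,d,r$ that holds conditionally on $S_i^2$ also holds unconditionally.

**Lemma A.1.** *Suppose the triples $(z_i,\xi_i,\omega_i)$ are i.i.d. and $v(t)\le Ad(t)+Br(t)$ for all $t\in[0,\infty]$, with $A,B\ge0$. Then*

$$\mathbb E\left[\frac{V(\tau)}{R(\tau)\vee1}\right]\le A\alpha+B.$$

*Proof.* We adapt the leave-one-out argument of Barber, Candès and Samworth (2020). Let $R_{-i},D_{-i}$ be the counts without unit $i$, and set

$$\tau_i=\sup\{t:1+D_{-i}(t)\le\alpha(1+R_{-i}(t))\},\qquad N_i=1+R_{-i}(\tau_i).$$

These are independent of unit $i$. If two sets of thresholds agree on $(z_i,\infty]$ and either supremum exceeds $z_i$, then their suprema coincide.

When $\xi_i=1$, the sets defining $\tau_i$ and $\tau$ agree on $(z_i,\infty]$. Hence $i$ is rejected exactly when $\xi_i=1$ and $z_i<\tau_i$, and then $R(\tau)=N_i$. It follows that

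$$\mathbb E\left[\frac{V(\tau)}{R(\tau)\vee1}\right]=\sum_i\mathbb E\frac{v(\tau_i)}{N_i},\qquad\sum_i\mathbb E\frac{r(\tau_i)}{N_i}=\mathbb P\{R(\tau)>0\}\le1.$$

When $\xi_i=0$, the set defining $\tau_i$ agrees on $(z_i,\infty]$ with the one defining $\tau'=\sup\{t:D(t)\le\alpha(1+R(t))\}$. If also $z_i<\tau_i$, then $\tau_i=\tau'$ and $N_i=1+R(\tau')\ge D(\tau')/\alpha$. There are at most $D(\tau')$ such units, so

$$\sum_i\mathbb E\frac{d(\tau_i)}{N_i}=\mathbb E\sum_i\frac{\mathbb I(\xi_i=0,z_i<\tau_i)}{N_i}\le\alpha.$$

Apply the hypothesis at $t=\tau_i$ and sum. ∎

The next lemma is the main inequality.

**Lemma A.2.** *For a single unit, let $\tilde u\sim Q$ be independent of $(u,\omega)$, where $Q$ has no atoms in $[0,\infty)$. Suppose that, for some $c\in[0,1]$,*

$$\gamma cQ(\cdot)\le\mathbb P(u\in\cdot,\ \omega=1)\le cQ(\cdot).$$

*Fix $t$, put $b=Q([0,t))$, and evaluate $v,d,n$ at $t$.*

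*(a) We have $v-d\le bn$.*

*(b) If $u$ given $\omega=1$ is stochastically at least as large as $\tilde u$, then $v\le d$.*

*(c) For every $y\in[0,1]$,*

$$(1+y^2)(v-d)\le2\beta y^2v+(1-y)^2n. \tag{A.1}$$

*Proof.* Set $P=Q([0,u))$ if $u<t$. Otherwise draw $P$ uniformly from $(b,1]$, taking $P=1$ if $b=1$. This randomized map sends $Q$ to the uniform law. On $\{\omega=1\}$, therefore, $P$ has a sub-density $a$ with $\gamma c\le a\le c$.

Given $(P,\omega)$, a win below $t$ has probability $(1-P)\mathbb I(P\le b)$, and a loss below $t$ has probability $P\wedge b$. Write $d=d_0+d_1$, where $d_0$ is the contribution of $\{\omega=1\}$. Then

$$v=\int_0^ba(p)(1-p)\,dp,\qquad v-d_0=\int_0^1a(p)k(p)\,dp,$$

where $k(p)=1-2p$ on $[0,b]$ and $k(p)=-b$ on $(b,1]$. The function $k$ is nonincreasing, is at least $-b$, and has integral zero. Under the hypothesis of (b), $P$ given $\omega=1$ is stochastically at least uniform. Hence $v\le d_0$, which proves (b).

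Let $\bar a=1-\int a=\mathbb P(\omega=0)$. For $\lambda\in[0,1]$ we have $p+\lambda(1-p)\ge\lambda$. Considering $P\le b$ and $P>b$ separately on $\{\omega=0\}$ gives

$$d_1+\lambda n\ge\bar a\min(b,\lambda). \tag{A.2}$$

Also $v-d_0=\int(1-a)(-k)\le b\bar a$. Taking $\lambda=b$ in (A.2) proves (a).

For (c), put

$$\lambda_1=\frac{2\beta y^2}{1+y^2},\qquad\lambda_2=\frac{(1-y)^2}{1+y^2}.$$

Both lie in $[0,1]$, and we must show $v-d\le\lambda_1v+\lambda_2n$. If $b\le\lambda_2$, this follows from (a). If $b>\lambda_2$, then by (A.2) it suffices to show $v-d_0-\lambda_1v\le\lambda_2\bar a$. Equivalently, we need

$$\int aK\le\lambda_2,\qquad K(p)=k(p)-\lambda_1(1-p)\mathbb I(p\le b)+\lambda_2.$$

The function $K$ decreases on $[0,b]$ and is negative on $(b,1]$. Up to endpoints, it is therefore positive exactly on $[0,\zeta]$ for some $\zeta\in[0,b]$. Consequently

$$\int aK\le c\int a^*K,\qquad a^*=\gamma+\beta\,\mathbb I_{[0,\zeta]}.$$

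As $c\le1$, it remains to prove $\int a^*K\le\lambda_2$. With $w=1-\zeta$,

$$\int a^*k=\beta w(1-w),\qquad\int_0^ba^*(p)(1-p)\,dp\ge\frac{1-w^2}{2},\qquad1-\int a^*=\beta w.$$

Therefore

$$(1+y^2)\Big(\lambda_2-\int a^*K\Big)\ge\beta\big\{(1-y)^2w+y^2(1-w^2)-(1+y^2)w(1-w)\big\}=\beta(y-w)^2\ge0.\qquad∎$$

**Lemma A.3.** *For i.i.d. triples, suppose $d(t_0)<\alpha r(t_0)$ and $v(t_0)>0$. Then*

$$\liminf_{m\to\infty}\mathrm{FDR}\ge\frac{v(t_0)}{v(t_0)+n(\infty)}\ge v(t_0).$$

*Proof.* By the law of large numbers, $\tau\ge t_0$ with probability tending to one. On that event there are at least $V(t_0)$ false discoveries and at most $R(\infty)-V(\infty)$ true ones. Divide these counts by $m$ and pass to the limit. ∎

### A.2 Proof of Theorem 1

Given $S_i^2=s^2$, the sub-density of $X_i$ on $\{\mu_i=0\}$ is $\int\pi_0(\sigma^2)\phi_\sigma\,dG_s$. It lies between $\gamma ch_G$ and $ch_G$, so Lemma A.2 applies. Substituting $n=r-v$ in (A.1) yields

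$$v\le Ad+Br,\qquad A=\frac{1+y^2}{2(1-y)+2\gamma y^2},\quad B=\frac{(1-y)^2}{2(1-y)+2\gamma y^2}. \tag{A.3}$$

Write $\psi=\psi_\gamma(\alpha)$ and choose $y=(1+\alpha-2\psi)/(1-\psi)\in(0,1]$. The denominators in (A.3) are positive, since $y=1$ only when $\gamma=1$. The definition of $y$ and equation (3) give

$$\psi-\alpha=(1-y)(1-\psi),\qquad2\beta y\psi=(1-y^2)(1-\psi).$$

These identities make (A.1) an equality at $(v,d,n)=(\psi,\alpha,1-\psi)$. Hence $A\alpha+B=\psi$, and Lemma A.1 finishes the proof. ∎

### A.3 Proof of Theorem 2

Fix $q\in(0,1)$. For small $\epsilon>0$ let

$$G=(1-\rho)\delta_1+\rho\delta_\epsilon,\qquad\frac{\rho}{1-\rho}=\epsilon^{\nu/2}\,\frac{1-q}{q}.$$

Units with variance $1$ are null. Units with variance $\epsilon$ are null with probability $\gamma$, and otherwise have mean uniform on $[1/\epsilon,2/\epsilon]$. This prior belongs to $\mathcal P_\gamma$, and its non-null proportion tends to zero with $\epsilon$.

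Let $u(x,s^2)=1/(1+|x|)$ if $s^2\le\epsilon^2$, and $u=\infty$ otherwise. Only units in the slice $\{S_i^2\le\epsilon^2\}$ are counted, so ratios of $v,d,r,n$ can be computed conditionally on it. The posterior odds of variance $1$ are

$$\frac{q}{1-q}\exp\{\nu s^2(1/\epsilon-1)/2\}.$$

They tend to $q/(1-q)$ uniformly on the slice as $\epsilon\to0$. In the limit, a unit in the slice is a high-variance null, a low-variance null or a signal with probabilities $q$, $\gamma(1-q)$ and $\beta(1-q)$. Independently, its calibration variable has high variance with probability $q$.

Take $t_0=1/(1+\epsilon^{1/4})$. On the slice, $z_i<t_0$ means $|X_i|\vee|\tilde X_i|>\epsilon^{1/4}$. With probability tending to one, a centered low-variance draw is below this cutoff, a high-variance draw is above it, and a signal exceeds both. The conditional values of $v(t_0),d(t_0),n(t_0)$ thus converge to

$$v^*=q(1-q)+\frac{q^2}2,\qquad d^*=\gamma q(1-q)+\frac{q^2}2,\qquad n^*=\beta(1-q).$$

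The conditional value of $n(\infty)$ also converges to $n^*$.

With $r^*=v^*+n^*$, we have $v^*\ge d^*$ and

$$r^*+d^*-2v^*=\beta(1-q)^2>0,\qquad r^*+d^*-2\gamma v^*=\beta.$$

The product of these two quantities is $(r^*-v^*)^2$. By (3), $v^*/r^*=\psi_\gamma(d^*/r^*)$.

As $q$ runs from $0$ to $1$, $d^*/r^*$ runs continuously from $0$ to $1$. Choose $q$ so that it is slightly below $\alpha$, take $\epsilon$ small, and apply Lemma A.3.

For a finite score, replace $\infty$ by $2+|x|$. Nothing changes at $t_0$. The increase in $n(\infty)$ is at most the probability that a signal has $|X_i|<|\tilde X_i|$. This is exponentially small in $\epsilon^{-2}$, whereas the slice has probability at least a constant times $\epsilon^\nu$. ∎

### A.4 Proof of Theorem 3

Take $\gamma=0$ in Section A.3. There are now no low-variance nulls, so the limits $v^*,d^*,n^*$ also hold at $t=\infty$. For suitable $q$ and $\epsilon$ we thus have $d(\infty)<\alpha r(\infty)$, with $v(\infty)/r(\infty)$ arbitrarily close to $\psi_0(\alpha)$. The counts at $\infty$ do not depend on the ordering. With probability tending to one, every competition filter rejects all winners, and its FDP converges to $v(\infty)/r(\infty)$.

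For the difference statistic, keep this prior with arbitrary $q$, but change the signal mean to $2\epsilon^{1/4}$. On the slice use

$$u(x,s^2)=\frac1{2+|x|}+\mathbb I(|x|\le\epsilon^{1/4}),$$

and keep $u=\infty$ elsewhere. On the slice, $z_i=1/|W_i|$ is below $1$ exactly when $|X_i|$ and $|\tilde X_i|$ lie on opposite sides of $\epsilon^{1/4}$. In the limit, signals beat low-variance calibration variables and lose to high-variance ones. Conditionally on the slice,

$$v(1)\to q(1-q),\qquad d(1)\to0,\qquad n(\infty)\to(1-q)^2.$$

Lemma A.3 gives a lower bound tending to $q$. Let $q\to1$. ∎

### A.5 Proof of Theorem 4

Rescale so that $[L,U]=[1,\kappa]$. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa$.

Let $\bar\Phi$ be the standard normal upper tail, and let $\ell(w)=w\sqrt{\log(e/w)}$, which increases on $(0,1]$. The Mills bound $\bar\Phi(\zeta)\asymp e^{-\zeta^2/2}/(1+\zeta)$ shows that, for $w=2\bar\Phi(\zeta)$ and $\zeta\ge0$,

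$$\ell(w)\asymp e^{-\zeta^2/2},\qquad\bar\Phi(\sqrt\kappa\,\zeta)\asymp w\,\ell(w)^{\kappa-1}. \tag{A.4}$$

Define $w_0,q_0\in(0,1)$ by $q_0=\ell(w_0)^{\kappa-1}$ and $w_0q_0^2=\alpha$. Since $w_0^{2\kappa-1}\le\alpha\le w_0$, we have $\log(e/\alpha)\asymp\log(e/w_0)$. Thus $\ell(\alpha)\asymp\ell(w_0)^{2\kappa-1}$, and

$$w_0q_0=\alpha/q_0\asymp g_\kappa(\alpha). \tag{A.5}$$

**Part (i).** Condition on $S_i^2$. Put $q=\mathbb P(\mu_i=0)$, $w(t)=\mathbb P(u_i<t\mid\mu_i=0)$ and $b(t)=\mathbb P(\tilde u_i<t)$. We may assume $qw(t)>0$, since otherwise $v(t)=0$. The domination in Section A.2 gives $v(t)\le qw(t)\le b(t)$.

Every centered normal scale mixture with variances in $[1,\kappa]$ has density between $\phi_1/\sqrt\kappa$ and $\sqrt\kappa\,\phi_{\sqrt\kappa}$. The set $\{x:u(x,S_i^2)<t\}$ therefore has $N(0,\kappa)$-probability at least $w(t)/\sqrt\kappa$. By the Neyman–Pearson lemma, a two-sided tail minimizes the $N(0,1)$-probability among such sets. Then (A.4) gives

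$$b(t)\gtrsim w(t)\,\ell(w(t))^{\kappa-1}.$$

By continuity choose $t'\le t$ with $w:=w(t')=w(t)/2$. Then $v(t)\le2qw$, and

$$d(t)\ge d(t')\ge q(1-w)\,b(t')\gtrsim qw\{q+\ell(w)^{\kappa-1}\}.$$

If $q\ge q_0$ or $w\ge w_0$, it follows that $v\lesssim d/q_0$. Otherwise $v\le2q_0w_0=2\alpha/q_0$. In either case $v\lesssim(d+\alpha)/q_0$.

If $r+d\ge1/2$, then $\alpha\le2\alpha r+2d$. If $r+d<1/2$, then $\mathbb P(u_i\ge t)>1/2$, so $d\ge b(t)/2\ge v/2$. Hence

$$v\lesssim(d+\alpha r)/q_0$$

for every $t$. Apply Lemma A.1 and (A.5).

**Part (ii).** Let $\rho=c_1q_0$, with $c_1\in(0,1/2]$ chosen below. With probability $\rho$, take $(\mu,\sigma^2)=(0,\kappa)$. Otherwise take $\sigma^2=1$ and $\mu\sim N(0,M^2)$.

The stated score is $h_G/\{\rho h_G+(1-\rho)\,h_G*\phi_M\}$. It is a strictly increasing function of

$$u_M=\frac{h_G}{\sqrt{2\pi}\,M\,(h_G*\phi_M)},$$

so the two give the same rejections. The function $u_M$ is analytic and nonconstant in $x$, and hence is a score.

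As $M\to\infty$, $u_M\to h_G$ at each fixed $x$. For a signal $X=MZ+Z'$, with $Z,Z'$ standard normal, the denominator tends to $e^{-Z^2/2}$ and the numerator to zero almost surely. Thus $v,d,r$ converge to their values when signals have score zero and all other draws have score $h_G$. It suffices to bound these limits.

Write $w_0=2\bar\Phi(\zeta_0)$ and $x_0=\sqrt\kappa\,\zeta_0$, and set

$$t_0=q_0\phi_{\sqrt\kappa}(x_0)+\phi_1(x_0)\asymp e^{-x_0^2/2}.$$

For each $s^2$, the set $\{h_G<t_0\}$ equals $\{|x|>x_s\}$ up to a null set, where $x_s\ge0$ and $h_G(x_s\mid s^2)\le t_0$. Since $h_G\ge\phi_1/\sqrt\kappa$, we have $1+x_s\gtrsim1+x_0$. The Mills bound, applied to both mixture components, gives

$$b(t_0)\lesssim\frac{t_0}{1+x_0}\asymp w_0q_0,$$

uniformly in $s^2$ and $c_1$.

Only nulls can lose, so $d(t_0)\lesssim\rho w_0q_0=c_1\alpha$. Also $r(t_0)\ge1-\rho\ge1/2$. Choose $c_1$, depending only on $\kappa$, so that $d(t_0)<\alpha r(t_0)$.

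For $s^2\le1$, the likelihood ratio of variance $\kappa$ to variance $1$ is $\kappa^{-\nu/2}e^{\nu s^2(1-1/\kappa)/2}\le1$. The posterior weight of $\kappa$ is then at most $\rho\le q_0$, so $|x|>x_0$ implies $h_G(x\mid s^2)<t_0$. For small $\alpha$ we also have $b(t_0)\le1/2$. Therefore

$$v(t_0)\ge\tfrac12\,\rho\,w_0\,\mathbb P(\chi^2_\nu\le\nu/\kappa).$$

Fix $M$ large and apply Lemma A.3 and (A.5). ∎

### A.6 Proof of Theorem 5

Now let $\omega_i=\mathbb I(\mu_iX_i\le0)$.

**Part (i).** Given the parameters, the sub-density of $|X_i|$ on $\{\omega_i=1\}$ at $x>0$ is $2\phi_\sigma(x)$ if $\mu=0$, and $\phi_\sigma(x+|\mu|)$ otherwise. Both are at most $2\phi_\sigma(x)$. The score is even, so Lemma A.2 applies given $S_i^2$, with $\gamma=0$ and $c=1$. Conclude as in Section A.2.

**Part (ii).** Take the example of Section A.3 with $\gamma=1-\pi$. Independently label each high-variance unit with probability $\pi$, and give labeled units a mean uniform on $[\delta,2\delta]$. The non-null probability is now $\pi$ at both variances.

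For fixed $m$, let $\delta\to0$. The joint law of unit types, labels, data and calibration variables converges in total variation to that of the original example with independent labels. In that law, the labels and the signs of centered observations do not affect the rejection set. Each originally false discovery is then a directional error with conditional probability at least $(1-\pi)+\pi/2$. The claim follows from Theorem 2.

**Part (iii).** The lower bound is (ii) with $\pi=1$. For the upper bound, take $A,B$ from Section A.2 with $\gamma=0$. Then

$$q:=1-y=\sqrt{\frac{2\alpha}{1+\alpha}},\qquad A+B=\frac1q+q-1.$$

Thus $A+B\ge2$ exactly when $q\le(3-\sqrt5)/2$, that is, when $\alpha\le(\sqrt5-2)/3$.

For a prior in $\mathcal P_1$, the law of $\sigma_i^2$ given $S_i^2=s^2$ and the null status is still $G_s$. Given $\mu_i=0$, exchangeability gives $v=d=r$, so $2v\le Ad+Br$.

Given $\mu_i\ne0$, define a second mark $\omega_i'$. It equals one if the sign is wrong. If the sign is right, it equals one with probability

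$$\phi_{\sigma_i}(|X_i|+|\mu_i|)\big/\phi_{\sigma_i}(|X_i|-|\mu_i|)\le1.$$

The sub-density of $|X_i|$ on $\{\omega_i'=1\}$ is exactly twice that on $\{\omega_i=1\}$, and it is at most $2h_G$. Lemma A.2, applied to $\omega_i'$, again gives $2v\le Ad+Br$.

Average over the null status. Lemma A.1 gives $\mathrm{FDR}_{\rm dir}\le(A\alpha+B)/2=\psi_0(\alpha)/2$. ∎

### A.7 Proof of Theorem 6

For (i), condition on $S_i^2=s^2$. The law of a null variance has a nonincreasing density with respect to $G_s$, so it is stochastically smaller than $G_s$. For each $Z$, the score $u(\sigma Z,s^2)$ is nonincreasing in $\sigma$. The null score is therefore stochastically larger than $\tilde u_i$, and Lemma A.2(b) gives $v\le d$.

For (ii), truncation ensures $b\le\lambda$ at every threshold. Lemma A.2(a) gives $v-d\le\lambda(r-v)$, or $v\le(d+\lambda r)/(1+\lambda)$.

Lemma A.1 proves both claims. ∎

## B Proofs for Section 4

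### B.1 Proof of Theorem 7

Let $I$ be a test block, meaning the whole test set or one fold. Condition on its training data and on its parameters $(\mu_i,\sigma_i^2)_{i\in I}$. In all three methods, this fixes the score and $\hat G$ and leaves the units of $I$ independent.

Let $f_I$ be the density of $(X,S^2,\omega)$ under the empirical distribution of these parameters, and let $f$ be its density under $\Pi$. The average conditional law of $(X_i,S_i^2,\omega_i,\tilde X_i)$ has density $f_Ih_{\hat G}$. Its $L_1$ distance from $fh_G$ is at most

$$\Delta=\|f_I-f\|_1+\int\|h_{\hat G}(\cdot\mid s^2)-h_G(\cdot\mid s^2)\|_1\,d\mathbb P_{S^2}(s^2).$$

We claim that $\mathbb E\Delta\to0$. At almost every point, $\mathbb E|f_I-f|$ tends to zero by the law of large numbers and is at most $2f$. Dominated convergence handles the first term. For fixed $x$ and $s^2>0$, $h_G(x\mid s^2)$ is a ratio of $G$-integrals of bounded continuous functions. Assumption 1, Scheffé's lemma and dominated convergence handle the second term.

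Let $v,d,r$ be the probabilities computed under $fh_G$ with the fitted score. They satisfy (A.3), with $A\alpha+B=\psi_\gamma(\alpha)$. Uniformly in $t$, the conditional means of the block counts $V,D,R$ are within $|I|\Delta$ of $|I|v,|I|d,|I|r$.

Each count is a sum of independent one-step functions of $t$. After symmetrization and sorting by jump location, it becomes a simple random walk with at most $|I|$ steps. Doob's inequality bounds the count's expected maximal deviation from its conditional mean by $4\sqrt{|I|}$. Consequently

$$Z_I:=\sup_t\{V(t)-AD(t)-BR(t)\}_+\quad\text{satisfies}\quad\mathbb EZ_I=o(m).$$

At the block's threshold $D\le\alpha R$, so $V\le\psi_\gamma(\alpha)R+Z_I$. All nonzero e-values in a fold are equal, so e-BH retains either all or none of that fold's rejections. For all three methods, on $\{N>0\}$,

$$\mathrm{FDP}\le\psi_\gamma(\alpha)+\frac1N\sum_IZ_I.$$

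This proves the upper bound. The refined fold threshold of Seo and Lim also permits folds with fewer than $1/\alpha$ rejections. These contribute $O(1)$ false discoveries and do not change the conclusion.

For sharpness, use the first prior and score of Section A.4, and write $v,d,r$ for their values at $t=\infty$. Then $0<d<\alpha r$, and $v/r$ is arbitrarily close to $\psi_0(\alpha)$. By the approximations above, the normalized counts in each block converge in probability to $v,d,r$. Each block therefore rejects all its winners with probability tending to one.

In feature splitting, the nonzero e-values converge to $1/d$. This exceeds $1/(\alpha_{e\rm BH}r)$, the limiting cutoff for rejecting all of them, and division by a uniform variable only increases them. In all three methods, $N/m\to r>0$ and $\mathrm{FDP}\to v/r$ in probability. ∎
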